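# A Counting Proof of Convergence for the Soap Bubble Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The soap bubble algorithm of Aubin-Frankowski and Szabó enforces a shape constraint on a whole compact set. It covers the image of this set in a reproducing kernel Hilbert space by finitely many bubbles and refines the active ones. We give a short proof of its convergence theorem. A strictly feasible point violates only finitely many of the bubbles ever created, and every iterate that is worse than this point bursts one of them. The iterates therefore form a minimizing sequence. The method was designed for convex optimization, but the printed theorem omits convexity of the objective, and its claim about the limit problem needs two further hypotheses. Three counterexamples show that none of these can be dropped. For convex objectives we obtain every conclusion of the theorem, under weaker assumptions than its conditions (i)–(iv).

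**Keywords:** shape-constrained optimization, vector-valued reproducing kernel Hilbert space, semi-infinite programming, adaptive covering

## 1. Introduction

Prior knowledge about a function often takes the form of an inequality on its values or derivatives. A density is non-negative, a demand curve decreases, and a trajectory stays above an obstacle. When the inequality must hold on a continuum, fitting the function becomes an optimization problem with infinitely many constraints.

Two strategies make such problems finite. *Relaxations* retain finitely many constraints, possibly chosen adaptively (Blankenship and Falk, 1976). Feasibility can then be recovered by adding a safety margin (Mitsos, 2011; Schmid and Poursanidis, 2021). *Tightenings* divide the index set into cells and impose a sufficient condition on each cell, so that every iterate is feasible. Examples are the inclusion bounds of Bhattacharjee et al. (2005) and adaptive convexification (Floudas and Stein, 2007; Stein and Steuermann, 2012).

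In a reproducing kernel Hilbert space (RKHS), coverings lead to tightenings with second-order cone constraints (Aubin-Frankowski and Szabó, 2020). Aubin-Frankowski and Szabó (2022), cited below as AFS, extended this approach to vector-valued functions and made it adaptive. Their analysis culminates in the convergence theorem for the resulting *soap bubble algorithm* (AFS, Theorem 9), which is the subject of this note. The only proof we know of is the original one. It identifies the Hausdorff limit of the coverings, passes to the limit in the sets of minimizers, and compares the successive problems through perturbations of the bias.

Our **contributions** are the following.

1. We replace this stability analysis by a count: the number of iterates worse than a given point is at most the number of bubbles that the point violates. Hausdorff convergence becomes a separate observation, on which nothing else depends.
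2. We show that two of the four assertions of the printed theorem are false as they stand, and we prove them with the missing hypotheses supplied. The other two are proved as printed (Table 1).

| Assertion of AFS, Theorem 9 | Printed hypotheses | Result here |
|---|---|---|
| The coverings converge | iterates exist | proved as printed |
| The iterates exist and are bounded | (i)–(iv) | proved as printed |
| Weak limit points are optimal, with weak convergence if the solution is unique | (i)–(iv) | proved for convex objectives; false in general (Example 1) |
| Solutions of the limit problem are optimal | iterates exist | proved for convex objectives under (i) and Slater's condition, hence under (i)–(iv); false in general (Examples 1–3) |

*Table 1: The four assertions. Conditions (i)–(iv) are recalled in Section 4.*

The tools are classical. That repeated subdivision creates only finitely many large cells is the usual reason why branch-and-bound and adaptive convexification methods terminate. The two convexity steps, ignoring inactive constraints and moving towards a Slater point, appear for instance in Schmid and Poursanidis (2021, Lemma 3.3 and Proposition 2.4). From AFS we keep the notion of a persistent bubble, the description of the limit set, and the idea of shifting the bias to gain feasibility. What we add is the comparison of the whole run with one fixed, strictly feasible point.

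**Structure of the paper.** Section 2 states the problem, and Section 3 expresses its constraint through margins. Section 4 contains the algorithm and the theorem. The counterexamples are in Section 5, and Section 6 concludes. Appendix A contains the proofs, which use no result of AFS.

**Notation.** We write $\mathbb B(c,r)$ for a closed ball and $d_H$ for the Hausdorff distance. A function is *w-l.s.c.* if its sublevel sets are weakly closed, and *coercive* if they are bounded. We use the following textbook facts about Hilbert spaces. Closed convex sets are weakly closed. Bounded weakly closed sets are weakly compact, and bounded sequences have weakly convergent subsequences. A w-l.s.c. function attains its minimum on a non-empty weakly compact set.

## 2. Problem Formulation

Let $\mathscr X\subseteq\mathbb R^d$ lie in the closure of its interior. Let $K:\mathscr X\times\mathscr X\to\mathbb R^{Q\times Q}$ be a matrix-valued kernel with RKHS $\mathscr F_K$, so that $\langle f,K(\cdot,x)c\rangle=c^\top f(x)$. We assume that $K$ is of class $\mathcal C^{s,s}$: for $|\alpha|\le s$, the mixed derivatives $\partial^{\alpha,\alpha}K$ exist, in any order of differentiation, and are continuous. Derivatives at boundary points are understood as continuous extensions from the interior.

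The data of the problem are:

- a non-empty compact set $\mathscr K\subseteq\mathscr X$;
- a linear combination $D$ of the operators $f\mapsto\partial^\alpha f_q$, with $|\alpha|\le s$ and $1\le q\le Q$;
- shifts $f_0\in\mathscr F_K$ and $b_0\in\mathbb R$, and a row vector $\Gamma\in\mathbb R^{1\times B}$;
- a closed subspace $\hat{\mathscr F}_K\subseteq\mathscr F_K$;
- an objective $\mathcal L:\mathscr F_K\times\mathbb R^B\to\mathbb R\cup\{\infty\}$.

With $Z=\hat{\mathscr F}_K\times\mathbb R^B$, the **problem of interest** is
$$
\min_{z=(f,b)\in Z}\mathcal L(z)\quad\text{s.t.}\quad D(f-f_0)(x)+\Gamma b-b_0\ge0\quad\forall x\in\mathscr K. \tag{$\mathscr P$}
$$
We denote its infimum by $\bar v$. For $\hat{\mathscr F}_K=\mathscr F_K$ this is the original problem in Theorem 9 of AFS. In every problem below, an *admissible* point is a feasible point with finite objective, and a *solution* is an admissible minimizer.

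## 3. Constraints

The kernel enters only through the following known fact.

**Lemma 1 (Derivatives as inner products).** *There is a continuous map $\Phi_D:\mathscr X\to\mathscr F_K$ such that $Df(x)=\langle f,\Phi_D(x)\rangle$ for all $f\in\mathscr F_K$ and $x\in\mathscr X$.*

This map is denoted $x\mapsto DK(\cdot,x)$ in AFS (Lemma 1). The set $S:=\Phi_D(\mathscr K)$ is compact. For a non-empty bounded set $A\subseteq\mathscr F_K$, define the **margin** of $z=(f,b)$ on $A$ by
$$
m_A(z):=\inf_{w\in A}\big[\langle f-f_0,w\rangle+\Gamma b-b_0\big]\in\mathbb R. \tag{1}
$$
We say that $z$ *satisfies* $A$ if $m_A(z)\ge0$, and that it *violates* $A$ otherwise. Let $\mathscr P(A)$ be the problem of minimizing $\mathcal L$ over the points of $Z$ that satisfy $A$. Then $\mathscr P(S)$ is $(\mathscr P)$, and $\mathscr P(A)$ tightens it whenever $A\supseteq S$.

Margins have three elementary properties.

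- **(M1)** The function $m_A$ is concave and the set $\{m_A\ge0\}$ is weakly closed, because $m_A$ is an infimum of continuous affine functions.
- **(M2)** If $A$ is closed and convex, then the infimum in (1) is attained, by weak compactness.
- **(M3)** If $A$ meets $S$, then $m_A(z)\ge m_S(z)-\operatorname{diam}(A)\,\|f-f_0\|$. To see this, compare each $w\in A$ with a point of $A\cap S$ by the Cauchy–Schwarz inequality.

## 4. Adaptive Covering Algorithm

A **bubble** is a bounded closed convex subset of $\mathscr F_K$ that meets $S$. This includes the sets used by AFS, which are closures of finite intersections of open balls and half-spaces. Their proof also requires each set to meet $S$.

> **Soap bubble algorithm** (AFS, Algorithm 3). Fix $\gamma\in(0,1)$ and $\delta_0>0$. Start with finitely many bubbles of diameter at most $\delta_0$ that cover $S$. For $k=0,1,\dots$:
>
> 1. Let $\Omega^{(k)}$ be the union of the current bubbles, and choose a solution $z_k=(f^{(k)},b^{(k)})$ of $\mathscr P(\Omega^{(k)})$.
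> 2. A current bubble *bursts* if it contains a point $w$ with $\langle f^{(k)}-f_0,w\rangle+\Gamma b^{(k)}-b_0=0$.
> 3. Replace each bursting bubble $A$ by finitely many bubbles of diameter at most $\gamma\operatorname{diam}(A)$ that cover $A\cap S$. Keep the other bubbles.

Every $\Omega^{(k)}$ contains $S$, but these sets need not be nested. We regard each replacement bubble as a new object, so a bubble bursts at most once. A bubble that never bursts is *persistent*. Put
$$
\Omega^{(\infty)}:=S\cup\bigcup_{A\text{ persistent}}A .
$$

The assumptions of AFS are:

- **(i)** $\mathcal L$ is w-l.s.c. and coercive;
- **(ii)** $\mathscr P(\Omega^{(0)})$ has an admissible point;
- **(iii)** whenever $\mathcal L(f,\cdot)$ is finite somewhere, it is finite and continuous on $\mathbb R^B$;
- **(iv)** $\Gamma\ne0$.

We also consider **Slater's condition**: some $z^\circ\in Z$ has $\mathcal L(z^\circ)<\infty$ and $m_S(z^\circ)>0$.

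**Theorem 2 (Convergence of the soap bubble algorithm).**

1. *Limit covering: If all iterates exist, then $\Omega^{(\infty)}$ is a closed set containing $S$, and $d_H(\Omega^{(k)},\Omega^{(\infty)})\to0$.*
2. *Existence: Under (i)–(iv), all iterates exist and form a bounded sequence, and Slater's condition holds.*
3. *Convergence: Suppose that all iterates exist, that $\mathcal L$ is convex, and that Slater's condition holds. Then $\mathcal L(z_k)\to\bar v$. If (i) also holds, then:*
   - *(a) $(z_k)$ is bounded, and the limit of each weakly convergent subsequence solves $(\mathscr P)$;*
   - *(b) $\mathscr P(\Omega^{(\infty)})$ has a solution, and each of its solutions solves $(\mathscr P)$;*
   - *(c) if $(\mathscr P)$ has a unique solution, then $(z_k)$ converges weakly to it.*

*In particular, all these conclusions hold for every convex $\mathcal L$ under (i)–(iv).*

*Proof idea.* Fix a point $y$ with $m_S(y)>0$. By (M3) it violates only large bubbles, and the run creates finitely many of those. If $z_k$ is worse than $y$, then some bubble must prevent $z_k$ from moving towards $y$. That bubble is violated by $y$, and it bursts. This can happen only finitely often.

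**Remarks:**

- *Assumptions.* The continuity in (iii) is never used. The finiteness in (iii) and condition (iv) serve only to construct one point, in Part 2.
- *Problems without bias.* Part 3 allows $\Gamma=0$. It applies, for example, to the catenary problem of AFS (Section 6.1) whenever the iterates exist, although (iv) fails there. The function $x\mapsto1.5-3|x-0.5|$, with $b=0$, is a Slater point for that problem.
- *The original proof.* AFS (Section A.2.9) remove the persistent bubbles from $\mathscr P(\Omega^{(k)})$ because they are inactive. This step relies on convexity, and it fails in Example 1. They then pass to the limit in an equality between sets of minimizers. This step fails in Examples 2 and 3.

## 5. Counterexamples

We show that convexity, Slater's condition and coercivity are each needed in Part 3(b), and that convexity is also needed in Parts 3(a) and 3(c). The proof of Theorem 2 does not depend on this section.

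Throughout, $Q=B=1$, $s=0$, $D=\mathrm{Id}$, $f_0=0$, $b_0=0$, $\hat{\mathscr F}_K=\mathscr F_K$ and $\gamma=1/2$. The kernel is $K(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is a continuous map whose range spans a dense subspace of a Hilbert space $H$. We can therefore identify $\mathscr F_K$ with $H$ and $\Phi_D$ with $\phi$. All bubbles are balls, for which
$$
m_{\mathbb B(c,r)}(f,b)=\langle f,c\rangle-r\|f\|+\Gamma b .
$$

### 5.1 Example 1: A Non-Convex Objective

Let $\mathscr X=H=\mathbb R$, $\phi(x)=x$, $\mathscr K=\{1\}$ and $\Gamma=1$. Start from the single bubble $[0,2]$, and set
$$
\mathcal L(z)=\min\big\{\|z-p\|^2,\ 1+\|z-p'\|^2\big\},\qquad p=(2,-2),\quad p'=(1,1).
$$
Conditions (i)–(iv) hold. The original constraint is $f+b\ge0$, so $p$ is the unique solution of $(\mathscr P)$.

The tightened constraint $f+b\ge|f|$ forces $b\ge0$, and hence $\|z-p\|^2\ge4$. The point $p'$ has margin $1$, so it is the unique solution of the tightened problem, and nothing bursts. Thus $z_k=p'$ for all $k$. This point also solves $\mathscr P(\Omega^{(\infty)})$, but it does not solve $(\mathscr P)$.

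### 5.2 Example 2: No Slater Point

Let $\mathscr X=H=\mathbb R^2$, $\phi(x)=x$, $\mathscr K=\{0,2e_1\}$ and $\Gamma=0$. Take the strongly convex objective $\mathcal L(f,b)=\|f-(1,2)\|^2+b^2$. The original constraint is $f_1\ge0$, so the unique solution of $(\mathscr P)$ has $f=(1,2)$.

Let the bubbles at step $k$ be $E=\mathbb B(2e_1,1)$ and $A_k=\mathbb B(\rho_ke_1,\rho_k)$, where $\rho_k=2^{-k-1}$. Satisfying $A_k$ means $f_1\ge\|f\|$, that is, $f\in\mathbb R_+e_1$. Hence $z_k=(e_1,0)$, with margin $1$ on $E$ and margin $0$ on $A_k$. Only $A_k$ bursts, and $A_{k+1}$ is a valid replacement.

The limit problem has the constraint $2f_1\ge\|f\|$. It has a solution, but that solution cannot have $f=(1,2)$, because $2<\sqrt5$.

### 5.3 Example 3: No Coercivity

Let $H=\ell^2$, with orthonormal basis $(e_n)_{n\ge0}$. For $n\ge1$ put $r_n=4^{-n}$ and $c_n=r_n(e_0+e_n)$. On $\mathscr X=[0,2]$, let $\phi(0)=0$, $\phi(1/n)=c_n$ and $\phi(2)=e_0$, with affine interpolation in between. Take $\mathscr K=\{0\}\cup\{1/n:n\ge1\}$, $\Gamma=1$ and
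$$
\mathcal L(f,b)=\big(\langle f,u\rangle+b+1\big)^2,\qquad u=\sum_{n\ge1}2^{-n}r_ne_n .
$$
This objective is convex and continuous, and $(0,1)$ is a Slater point.

Let the bubbles at step $k$ be $E_n=\mathbb B(c_n,r_n)$ for $1\le n\le k$, together with $A_k=\mathbb B(\rho_ke_0,\rho_k)$, where $\rho_k=4^{-k}/2$. We have $A_k\cap S=\{0\}\cup\{c_n:n>k\}$, so $E_{k+1}$ and $A_{k+1}$ form a valid replacement for $A_k$.

Choose $\mu\in\mathbb R$ so that $g=\rho_k^{-1}\sum_{n=1}^ke_n+\mu e_{k+1}$ has $\langle g,u\rangle=-2$. Then choose $\lambda\in\mathbb R$ with $\sqrt{\lambda^2+\|g\|^2}-\lambda=\rho_k^{-1}$, which is possible because $g\ne0$. The point $z_k=(\lambda e_0+g,1)$ has objective value $0$, margin $1$ on $E_1,\dots,E_k$, and margin $0$ on $A_k$. This is therefore a run of the algorithm, and $\bar v=0$.

The set $\Omega^{(\infty)}$ contains every $r_ne_n$. Averaging the corresponding constraints with weights $2^{-n}$ gives $\langle f,u\rangle+b\ge0$, and hence $\mathcal L\ge1$. So $z=0$ solves $\mathscr P(\Omega^{(\infty)})$ with value $1$, and it does not solve $(\mathscr P)$.

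## 6. Conclusions

For a convex objective, the soap bubble algorithm converges because it can fall behind a given strictly feasible point only finitely often. The argument needs no stability theory for the tightened problems and no special form of the bubbles. For a non-convex objective the algorithm can stall at a local minimum, even when every subproblem is solved globally.

## Appendix A. Proofs

Section A.1 contains the two halves of the counting argument. Section A.2 proves Theorem 2 and Lemma 1.

### A.1 Auxiliary Lemmas

Both lemmas concern a run in which all iterates exist.

**Lemma 3 (Few large bubbles).** *For each $\delta>0$, the run creates only finitely many bubbles of diameter greater than $\delta$.*

*Proof.* Give the initial bubbles generation $0$, and give generation $n+1$ to the replacements of a bubble of generation $n$. By induction, generation $n$ is finite and its members have diameter at most $\gamma^n\delta_0$. This bound exceeds $\delta$ for only finitely many $n$. ∎

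**Lemma 4 (A worse iterate bursts a violated bubble).** *Let $\mathcal L$ be convex and let $y\in Z$. If $\mathcal L(y)<\mathcal L(z_k)$, then $y$ violates a bubble that bursts at step $k$.*

*Proof.* Suppose that $y$ satisfies every bubble that bursts at step $k$. For $t\in(0,1)$ let $y_t=(1-t)z_k+ty$. By (M1), each current bubble $A$ has
$$
m_A(y_t)\ge(1-t)\,m_A(z_k)+t\,m_A(y).
$$
If $A$ bursts, both terms on the right are non-negative. If it does not, then $m_A(z_k)>0$ by (M2), and the right-hand side is positive for small $t$. There are finitely many current bubbles, so $y_t$ satisfies $\Omega^{(k)}$ for some $t>0$. Convexity gives $\mathcal L(y_t)<\mathcal L(z_k)$, which contradicts the optimality of $z_k$. ∎

### A.2 Proofs of the Results

#### A.2.1 Proof of Theorem 2

**Part 1 (limit covering).** Fix $\delta>0$, and call a bubble *large* if its diameter exceeds $\delta$. By Lemma 3, for all sufficiently large $k$, the large bubbles present at step $k$ are exactly the large persistent ones. Every bubble that is not large lies within distance $\delta$ of $S$, and $S\subseteq\Omega^{(k)}\cap\Omega^{(\infty)}$. Hence $d_H(\Omega^{(k)},\Omega^{(\infty)})\le\delta$ for these $k$.

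A limit point of $\Omega^{(\infty)}$ at distance greater than $\delta$ from $S$ belongs to one of the finitely many large persistent bubbles. Since $\delta$ is arbitrary and $S$ is closed, $\Omega^{(\infty)}$ is closed.

**Part 2 (existence).** Let $(\hat f,\hat b)$ be the point given by (ii). It satisfies $S$. By (iv), we can choose $\beta\in\mathbb R^B$ with $\Gamma\beta>\delta_0\|\hat f-f_0\|$. Then $z^\circ=(\hat f,\hat b+\beta)$ has finite objective by (iii), and
$$
m_S(z^\circ)>\delta_0\|\hat f-f_0\| .
$$
So $z^\circ$ is a Slater point, and by (M3) it satisfies every bubble that the algorithm can create.

The set $W=\{z\in Z:\mathcal L(z)\le\mathcal L(z^\circ)\}$ is weakly compact by (i). At each step $k$, the points of $W$ that satisfy $\Omega^{(k)}$ form a weakly compact set by (M1), and this set contains $z^\circ$. Thus $\mathscr P(\Omega^{(k)})$ has a solution, and all its solutions lie in the bounded set $W$.

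**Part 3 (convergence).** Let $z$ be admissible for $(\mathscr P)$, let $z^\circ$ be a Slater point, and let $t\in(0,1)$. The point $y=(1-t)z+tz^\circ$ has $m_S(y)>0$ by (M1). By (M3) it satisfies all bubbles of sufficiently small diameter, so by Lemma 3 it violates only finitely many bubbles of the run. Each bubble bursts at most once, so Lemma 4 gives
$$
\#\{k:\mathcal L(z_k)>\mathcal L(y)\}\ \le\ \#\{\text{bubbles of the run violated by }y\}\ <\ \infty. \tag{2}
$$
Consequently,
$$
\limsup_{k\to\infty}\mathcal L(z_k)\le\mathcal L(y)\le(1-t)\mathcal L(z)+t\mathcal L(z^\circ).
$$
Letting $t\to0$ and taking the infimum over $z$ gives $\limsup_k\mathcal L(z_k)\le\bar v$. Every $z_k$ is admissible for $(\mathscr P)$, so $\mathcal L(z_k)\to\bar v$.

Now assume (i). The values $\mathcal L(z_k)$ are bounded above, so $(z_k)$ is bounded and has a weakly convergent subsequence. Let $z^*\in Z$ be the limit of any such subsequence. Weak lower semi-continuity gives $\mathcal L(z^*)\le\bar v$. The set $S$, and each persistent bubble, is satisfied by $z_k$ for all large $k$. By (M1), $z^*$ satisfies each of these sets, and hence their union $\Omega^{(\infty)}$.

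Thus $z^*$ solves $(\mathscr P)$, which is (a). It is also admissible for the tightening $\mathscr P(\Omega^{(\infty)})$. This tightening therefore attains the value $\bar v$, which gives (b). Finally, a bounded sequence whose weakly convergent subsequences all have the same limit converges weakly to that limit. This is (c). ∎

#### A.2.2 Proof of Lemma 1

For completeness we include the standard argument by difference quotients (Steinwart and Christmann, 2008, Section 4.3; see also El-Boukkouri et al., 2025).

By linearity it suffices to treat $Df=\partial^\alpha f_q$. Write $\kappa_\alpha=\partial^{\alpha,\alpha}K_{qq}$. By induction on $|\alpha|\le s$, we construct $\phi_\alpha:\mathscr X\to\mathscr F_K$ such that
$$
\partial^\alpha f_q(x)=\langle f,\phi_\alpha(x)\rangle,\qquad\langle\phi_\alpha(x),\phi_\alpha(x')\rangle=\kappa_\alpha(x,x'). \tag{3}
$$
The second identity implies continuity, since it gives
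$$
\|\phi_\alpha(x)-\phi_\alpha(x')\|^2=\kappa_\alpha(x,x)-2\kappa_\alpha(x,x')+\kappa_\alpha(x',x'). \tag{4}
$$

For $\alpha=0$, take $\phi_0(x)=K(\cdot,x)e_q$. Suppose that $\alpha=\alpha'+e_j$ and that $\phi_{\alpha'}$ has been constructed. For interior $x$ and small $h\ne0$, put
$$
\Delta_h(x)=\frac{\phi_{\alpha'}(x+he_j)-\phi_{\alpha'}(x)}{h}.
$$
For interior $x$ and $x'$, the number $\langle\Delta_h(x),\Delta_{h'}(x')\rangle$ is a mixed second difference quotient of $\kappa_{\alpha'}$. By the mean value theorem, applied twice, it tends to $\kappa_\alpha(x,x')$ as $(h,h')\to0$. Taking $x'=x$ and expanding the square shows that $\|\Delta_h(x)-\Delta_{h'}(x)\|^2\to0$. Hence $\phi_\alpha(x):=\lim_{h\to0}\Delta_h(x)$ exists, and (3) holds in the interior of $\mathscr X$.

The right-hand side of (4) tends to $0$ when interior points $x,x'$ approach the same point of $\mathscr X$. By completeness, $\phi_\alpha$ extends continuously to $\mathscr X$, and (3) extends with it. ∎

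## References

P.-C. Aubin-Frankowski and Z. Szabó. Hard shape-constrained kernel machines. In *Advances in Neural Information Processing Systems*, pages 384–395, 2020.

P.-C. Aubin-Frankowski and Z. Szabó. Handling hard affine SDP shape constraints in RKHSs. *Journal of Machine Learning Research*, 23(297):1–54, 2022. arXiv:2101.01519.

B. Bhattacharjee, P. Lemonidis, W. H. Green, and P. I. Barton. Global solution of semi-infinite programs. *Mathematical Programming*, 103:283–307, 2005.

J. W. Blankenship and J. E. Falk. Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications*, 19:261–281, 1976.

F.-Z. El-Boukkouri, J. Garnier, and O. Roustant. General reproducing properties in RKHS with application to derivative and integral operators. arXiv:2503.15922, 2025.

C. A. Floudas and O. Stein. The adaptive convexification algorithm: a feasible point method for semi-infinite programming. *SIAM Journal on Optimization*, 18:1187–1208, 2007.

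A. Mitsos. Global optimization of semi-infinite programs via restriction of the right-hand side. *Optimization*, 60(10–11):1291–1308, 2011.

J. Schmid and M. Poursanidis. Approximate solutions of convex semi-infinite optimization problems in finitely many iterations. arXiv:2105.08417, 2021.

O. Stein and P. Steuermann. The adaptive convexification algorithm for semi-infinite programming with arbitrary index sets. *Mathematical Programming*, 136:183–207, 2012.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
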